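\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Tight Bound for Realizable Multi-armed Bandits\\ with I.I.D.\ Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the minimax regret of \emph{realizable stochastic contextual bandits} with $K\ge3$ arms, $N\ge K$ experts and horizon $T\ge\max\{K^7,K\ln N\}$ is
$\Theta\Big(\sqrt{TK\log\big(2+\frac{N}{K\log K}\big)}\Big)$.
In particular, competing with $K\log K$ experts is no harder than competing with $K$ fixed arms. This determines how much of the $\Omega(\sqrt{TK\log(N/K)})$ lower bound of Chase, Ito and Mehalel survives in realizable instances with i.i.d.\ advice, and refutes their conjecture that the instance of Ito attains that bound.
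\end{abstract}

\section{Introduction}
The \emph{multi-armed bandit with expert advice} problem (BwE) of \cite{auer} has a standard stochastic counterpart, the \emph{realizable contextual bandit} problem \cite{agarwal}. The learner is given a class of $N$ functions $f_1,\dots,f_N:\mathcal X\times[K]\to[0,1]$, where $\mathcal X$ is a countable set of contexts. Each $f_j$ defines an expert, whose advice at $x$ is a fixed arm $e_j(x)\in\arg\min_a f_j(x,a)$. The adversary secretly fixes an \emph{environment}. It consists of an index $J\in[N]$, a distribution $D$ on $\mathcal X$, and for each $x$ a distribution of loss vectors in $[0,1]^K$ with mean $f_J(x,\cdot)$. In round $t\in[T]$, a context $x_t\sim D$ and a loss vector are drawn independently of the past. The learner sees $x_t$, pulls an arm $I_t$, and observes the loss of that arm only. Its \emph{regret} is
\[
R_T=\E\sum_{t=1}^T\big(f_J(x_t,I_t)-f_J(x_t,e_J(x_t))\big),
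\]
which is the pseudo-regret of BwE. We write $R^\star(T,K,N)$ for the supremum, over classes, of the best worst-case regret achievable for the class.

\subsection{Previous results}
The EXP4 algorithm \cite{auer} has regret $O(\sqrt{TK\log N})$, and \cite{kale} improved this to $O(\sqrt{TK\log(N/K)})$. We use the latter bound in the form of \cite[Theorem 3.1]{cesa}: for $N\ge K$, there is a learner whose expected regret on every fixed sequence of advice and losses is at most
\begin{equation}\label{eq:kale}
2\sqrt{eTK\,(2+\ln(N/K))}.
\end{equation}
Algorithms designed for the realizable setting \cite{agarwal,foster} do not improve on this rate.

A lower bound of $\Omega(\sqrt{TK\log N/\log K})$ was proved in \cite{agarwal} for the realizable i.i.d.\ setting and in \cite{seldin} for BwE. It is only $\Omega(\sqrt{TK})$ when $N$ is polynomial in $K$. Drawing on \cite{chen}, the works \cite{ito,cesa} matched \eqref{eq:kale} for \emph{proper} learners, which choose an expert before seeing the advice (the feedback in \cite{cesa} is further restricted).

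Chase, Ito and Mehalel \cite{cim} then matched \eqref{eq:kale} for all learners. Their losses come from the realizable class of \cite{ito}, but their advice is adaptive: the advice of a batch of experts stays frozen until the learner pulls an arm of that batch. They conjecture that the bound also holds for an oblivious adversary and, specifically, that the i.i.d.\ instance of \cite{ito} attains it.

\subsection{Our contribution}
Throughout, let
\[
L:=\ln\Big(2+\frac{N}{K\ln K}\Big).
\]
We prove that $R^\star(T,K,N)=\Theta(\sqrt{TKL})$; see Theorem~\ref{thm:main} and Table~\ref{tab}. The main work is the upper bound, which holds for every class and does not require knowing $D$. The lower bound uses the instance of \cite{ito}. The result has three consequences.
\begin{enumerate}
\item For $K\le N\le K\ln K$, the minimax regret is $\Theta(\sqrt{TK})$.
\item The conjecture of \cite{cim} about the instance of \cite{ito} fails whenever $\omega(1)\le N/K\le(\log K)^{1+o(1)}$, and no other realizable i.i.d.\ instance can replace it there. It holds when $N/K\ge(\log K)^{1+c}$ for a constant $c>0$.
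\item For $N=\lceil K\ln K\rceil$, the class used in \cite{cim} has regret $\Omega(\sqrt{TK\log\log K})$ with adaptive contexts, and $O(\sqrt{TK})$ with i.i.d.\ contexts. No larger gap between the two minimax rates occurs, since $\ln(N/K)\le L+\ln\ln K$.
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Setup & Reference & Bound\\
\midrule
General BwE & \cite{kale} & $O\big(\sqrt{TK\log(N/K)}\big)$\\
I.i.d., proper learner & \cite{ito} & $\Omega\big(\sqrt{TK\log(N/K)}\big)$\\
Adaptive contexts & \cite{cim} & $\Omega\big(\sqrt{TK\log(N/K)}\big)$\\
I.i.d. & \cite{agarwal} & $\Omega\big(\sqrt{TK\log N/\log K}\big)$\\
I.i.d. & \textbf{[This work]} & $\Theta\big(\sqrt{TK\log(2+N/(K\log K))}\big)$\\
\bottomrule
\end{tabular}
\caption{Regret bounds. All rows except the first concern realizable instances. The learner is unrestricted except in the second row.}
\label{tab}
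\end{table}

\subsection{Proof sketch}
The instance of \cite{ito} shows where $\log K$ comes from. It has $k\approx K/2$ batches of $n$ experts, and in each round every expert advises one of the two arms of its batch at random. If $n\ll\log k$, then in a typical round many batches are unanimous. A learner that pulls only such batches tests $n$ experts for the price of one. We show that the freedom to choose among $K$ arms is worth a factor $\log K$ in the number of experts in every class, and is worth no more in this one.

\subsubsection{Step 0: The lower bound}
We bound the variance of the likelihood ratio of a batch. Choosing the most informative of $k$ advice vectors inflates this variance by a factor $O(\log k)$.

\subsubsection{Step 1: Localizing the class}
A short elimination phase produces a reference function $h$ that agrees with $f_J$ on most arms, and a baseline policy $\pi$. It remains to find an expert that beats $\pi$ by about $\delta$, if there is one, in $O(LK/\delta^2)$ cheap rounds.

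\subsubsection{Step 2: Probes and designs}
A probe pulls an arm on which a group of experts predicts a loss below $h$. The \emph{coverage} of an expert measures how fast a sampling design gathers evidence about it. Uniform sampling gives $J$ coverage $1$. In $O(LK/\delta^2)$ rounds it leaves $O(K\log K)$ candidates, so we may use groups of size $n=O(\log K)$.

\subsubsection{Step 3: Doubling the coverage}
This is the main step. If $J$ has coverage $Y$, then in about $K/(\delta^2Y)$ rounds we find a design under which it has coverage $2Y$. After a probe succeeds, we would like to add weight to that probe, but its context may never appear again. We instead spread the change over all probes in a way that has almost the same effect on every coverage. The cost of spreading is a sum of leverage scores, which a rank argument bounds. Sampling probabilities grow by a total factor $e^{O(n)}$, and there is room for this when $n$ is a small multiple of $\log K$.

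\subsubsection{Step 4: From searching to regret}
The doubling times form a convergent series. Once the coverage reaches $\ln K$, we can isolate $\sqrt K$ candidates and evaluate each directly. Repeating this over dyadic scales $\delta$ gives the upper bound.

\subsection{Key differences from earlier proofs}
The learner behind \eqref{eq:kale} is proper, so by \cite{ito} it cannot achieve our bound. Our learner decides what to explore after seeing which experts agree. The frozen advice of \cite{cim} takes away exactly this option.

Several ingredients are known. Step 0 extends the second-moment computation of \cite{ito} (Lemma 4.1 in \cite{cim}) to selected samples, a problem akin to the active testing of dictators \cite{balcan}. Step 1 uses the regressor elimination of \cite{agarwal}. Our probe costs are a form of inverse gap weighting \cite{abe,foster}, and replacing $D$ by a sample follows \cite{dudik}. The geometric schedule resembles median elimination \cite{evendar}, and we pass from a prior to the worst case as in \cite{bubeck}. To our knowledge, the doubling argument of Step 3 is new.

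\subsection{Rest of the paper organization}
Section~\ref{sec:lower} proves the lower bound and can be read on its own. Sections~\ref{sec:local}--\ref{sec:main} prove the upper bound. Section~\ref{sec:future} lists what our results do not cover. All implicit constants are absolute.

\section{The lower bound (Step 0)}\label{sec:lower}
We use the instance of \cite{ito}, in the form given in \cite{cim} but with fresh advice in every round. Let $k=\lfloor(K-1)/2\rfloor$ and $n=\lfloor(N-1)/k\rfloor$. There is an arm $0$, and a batch of two arms $(u,\pm1)$ for each $u\in[k]$. A leftover arm always has loss $1$, and leftover functions are duplicates. The context consists of independent uniform vectors $a^1,\dots,a^k\in\{\pm1\}^n$.

The function $f_0$ equals $\frac12-\frac\epsilon2$ on arm $0$ and $\frac12$ on the batches. For $u\in[k]$ and $v\in[n]$, the function $f_{u,v}$ differs from $f_0$ only on batch $u$. There it equals $\frac12-\epsilon$ on $(u,a^u_v)$ and $\frac12+\epsilon$ on the other arm. Losses are binary, and exactly one arm $(u,y^u)$ of each batch has loss $0$.

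\begin{lemma}\label{lem:lower}
Let $N\ge K\ge3$ and $T\ge K\ln N$. For a suitable $\epsilon\in(0,0.1]$, every learner has regret $\Omega(\sqrt{TKL})$ under one of these functions.
\end{lemma}

\begin{proof}
Set
\[
t_0=\Big\lceil\frac T{2k}\Big\rceil,\quad s=2\ln(4k),\quad \nu=\max\Big\{1,\frac n{s+2}\Big\},\quad \chi=\frac{\ln(2+\nu)}{100},\quad \epsilon=\sqrt{\frac{\chi}{4t_0}}.
\]
Then $\epsilon\le0.1$ and $\epsilon T=\Omega(\sqrt{TKL})$. We show that the regret is at least $\epsilon T/20$ under some function.

Let $T_u$ count the pulls of batch $u$. Under $f_0$, each such pull costs $\epsilon/2$, so we may assume that $\sum_u\E_0T_u\le T/10$. Fix $u$ with $\E_0T_u\le t_0/5$. The event $A=\{T_u<t_0\}$ has $\Pr_0[A]\ge0.8$.

Let $E_t$ be the event that round $t$ is one of the first $t_0$ pulls of batch $u$. Define $W_t\in\mathbb R^n$ by
\[
W_{t,v}=\prod_{t'\le t:\ E_{t'}\text{ occurs}}\big(1+2\epsilon\, y^u_{t'}a^u_{t',v}\big),\qquad \overline W=\frac1n\sum_vW_{T,v}.
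\]
On $A$, $W_{T,v}$ is the likelihood ratio of the transcript under $f_{u,v}$ and $f_0$. Under $f_0$, $W_t$ is a martingale, and each counted pull multiplies $\|W_t\|^2$ by $1+4\epsilon^2$ in expectation. Therefore
\[
\E_0\|W_t\|^2\le ne^\chi,\qquad 4\epsilon^2\sum_t\E_0\big[\one_{E_t}\|W_{t-1}\|^2\big]=\E_0\|W_T\|^2-n\le n\chi e^\chi.
\]
For a fixed unit vector $w$, Hoeffding's inequality gives $\E(\ip w{a^u}^2-s)_+\le\int_s^\infty2e^{-r/2}dr=1/k$. Thus, although $E_t$ may depend on the current advice,
\begin{align*}
\operatorname{Var}_0\overline W&=\frac{4\epsilon^2}{n^2}\sum_t\E_0\big[\one_{E_t}\ip{W_{t-1}}{a^u_t}^2\big]\\
&\le\frac{4\epsilon^2}{n^2}\sum_t\E_0\Big[\Big(s\one_{E_t}+\frac1k\Big)\|W_{t-1}\|^2\Big]\le\frac{(s+2)\chi e^\chi}{n}.
\end{align*}
By convexity, also $\operatorname{Var}_0\overline W\le e^\chi-1\le\chi e^\chi$. Hence $\operatorname{Var}_0\overline W\le\chi e^\chi/\nu\le0.04$, and
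\[
\frac1n\sum_v\Pr\nolimits_{u,v}[A]=\E_0[\overline W\one_A]\ge0.8-0.2.
\]
On $A$, at least $T/2$ pulls lie outside batch $u$, and each costs at least $\epsilon/2$ under $f_{u,v}$. So some $f_{u,v}$ gives regret at least $0.15\,\epsilon T$.
\end{proof}

\section{Localizing the class (Step 1)}\label{sec:local}
If $K$ is bounded or $N\ge K\ln^2K$, then \eqref{eq:kale} is already $O(\sqrt{TKL})$. From now on, $K$ exceeds a large absolute constant, $K\le N\le K\ln^2K$, and $T\ge K^7$. The notation $o(\cdot)$ refers to $K\to\infty$, uniformly in everything else. We set
\[
\epsilon:=\sqrt{KL/T},\qquad \eta:=\epsilon\ln^4K,\qquad\text{so that }2\eta\le K^{-2}.
\]
A contribution to the regret is \emph{affordable} if it is $O(\epsilon T)$. Note that $LK/\epsilon=\epsilon T$. If the horizon ends in the middle of a procedure, we stop; this can only reduce the regret.

For a policy $\sigma:\mathcal X\to[K]$, let $\gap(\sigma)=\E_x[f_J(x,\sigma(x))-f_J(x,e_J(x))]$. For a set $V$ of experts, let
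\[
\|g\|_V^2=\sum_{i\in V}\E_x\, g(x,e_i(x))^2.
\]
An arm is \emph{advised by $V$} at $x$ if it equals $e_i(x)$ for some $i\in V$.

\begin{lemma}[\cite{agarwal}]\label{lem:ls}
Let $J\in V$ and $\beta\in(0,1/2]$, and play a fixed randomized policy for $t$ rounds. One can then select a nonempty subset of $V$ which, with probability at least $1-\beta$, contains $J$ and contains only experts $j$ with $d_j:=\E(f_j-f_J)^2=O(\ln(N/\beta)/t)$. The expectation is over the context and the pulled arm.
\end{lemma}

\begin{proof}
For the observed loss $\ell$, the variable $(f_j-\ell)^2-(f_J-\ell)^2$ lies in $[-1,1]$, has mean $d_j$, and has variance at most $4d_j$. By Bernstein's inequality, with probability $1-\beta$ its sum over the rounds is within $td_j/2+C\ln(N/\beta)$ of $td_j$ for all $j$, where $C$ is an absolute constant. Keep the experts whose total squared error is within $C\ln(N/\beta)$ of the smallest.
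\end{proof}

\begin{lemma}\label{lem:local}
With affordable regret, the learner can find a set $V$, a function $h:\mathcal X\times[K]\to[0,1]$, and a policy $\pi$ that minimizes $h(x,\cdot)$ among the arms advised by $V$, such that
\begin{enumerate}[(i)]
\item $J\in V$, $\gap(\pi)\le2\eta$, and $\gap(e_j)\le2\eta$ for all $j\in V$;
\item $\|h-f_J\|_V\le\eta$ and $\E_x(h-f_J)^2(x,\pi(x))\le\epsilon^2$.
\end{enumerate}
These properties hold outside a failure event. The contribution of that event to the regret of the whole game is affordable, provided that the learner later pulls only arms advised by $V$.
\end{lemma}

\begin{proof}
Let $\eta_k=2^k\eta$, and let $k$ run down to $0$ from the value with $\eta_k\in[1,2)$. Start with $V=[N]$. In phase $k$, follow a uniformly random expert of $V$ in each of $\lceil CN(k+\ln K)/\eta_k^2\rceil$ rounds, for a large constant $C$. Then shrink $V$ using Lemma~\ref{lem:ls} with $\beta=4^{-k}K^{-3}$. If the phase succeeds, every survivor satisfies $\|f_j-f_J\|_V\le\eta_k$. Since $f_j(x,e_j(x))\le f_j(x,e_J(x))$, this gives $\gap(e_j)\le2\eta_k$.

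So, as long as no phase has failed, the experts entering phase $k$ have gap at most $4\eta_k$. The total regret of the phases is then $O(N\ln K/\eta+1)=O(K/\epsilon)$. If phase $k$ is the first to fail, each later round costs at most the sum of the gaps of the experts that entered it, which is at most $4N\eta_k$. Failures thus contribute at most $\sum_k4^{-k}K^{-3}\cdot4N\eta_kT=O(\epsilon T)$. After the last phase succeeds, every round costs at most $2N\eta$, so further events of probability $O(K^{-2})$ are affordable.

Next, let $h$ be the average of $f_j$ over $j\in V$, and define $\pi$ as in the statement. By convexity, $\|h-f_J\|_V\le\eta$. Since $h(x,\pi(x))\le h(x,e_J(x))$, we get $\gap(\pi)\le2\eta$. Play $\pi$ for $O(\ln K/\epsilon^2)$ rounds and apply Lemma~\ref{lem:ls} with $\beta=K^{-3}$, so that every selected $f_j$ is within $\epsilon/2$ of $f_J$ in $L^2$ along $\pi$. The rejected functions are within $\eta$ of $f_J$ in this norm.

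If at most an $\epsilon/(2\eta)$ fraction of $V$ is rejected, stop without changing $V$. Then (ii) follows from the triangle inequality. Otherwise, remove the rejected experts, recompute $h$ and $\pi$, and repeat. There are $O(\ln^5K)$ repetitions. Their total regret is $O(\ln^{10}K/\epsilon)$, and their total failure probability is at most $K^{-2}$.
\end{proof}

We fix $V,h,\pi$ satisfying (i) and (ii), and write $g_j=h-f_j$ and $\rho=\gap(\pi)$. We will pull only arms advised by $V$. As in the proof above, we may therefore discard events of probability $O(K^{-2})$.

\section{Probes and designs (Step 2)}\label{sec:probes}
Fix a \emph{scale} $\delta\in[\epsilon,2\eta]$ of the form $2^k\epsilon$. The \emph{cost} of an arm $a$ advised by $V$ at $x$ is
\[
b(x,a)=1+\frac{h(x,a)-h(x,\pi(x))}{\delta}\ge1.
\]
Expert $j\in V$ is \emph{promising} at $x$ if $b(x,e_j(x))\le g_j(x,e_j(x))/\delta\le K^{0.01}$. Its \emph{level} $w_j(x)$ is then the largest power of two not exceeding $g_j(x,e_j(x))/\delta$. Otherwise we set $w_j(x)=0$.

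A \emph{probe} at $x$ is a nonempty set $G$ of promising experts with a common advice $a_G$ and a common level $w_G$. Its cost $b_G=b(x,a_G)$ is less than $2w_G$. A \emph{plan} at $x$ gives each probe a probability $q_G\ge0$, subject to
\begin{equation}\label{eq:plan}
\sum_Gq_Gb_G\le1,\qquad\sum_{G\ni i}q_G\le K^{-0.98}\quad\text{for all }i\in V.
\end{equation}
The \emph{matrix} of the plan is $\sum_Gq_Gw_G^2\one_G\one_G^\top\in\mathbb R^{V\times V}$. A \emph{rule} assigns a plan to every context, and its matrix is the $D$-expectation of their matrices.

To \emph{execute} a rule, the learner sees $x$ and selects the probe $G$ with probability $q_G$. It pulls $a_G$, observes a loss $\ell$, draws a sign $\xi\in\{\pm1\}$ with mean $h(x,a_G)-\ell$, and records the vector $X=\xi w_G\one_G$. If no probe is selected, it pulls $\pi(x)$ and records $X=0$.

\begin{lemma}\label{lem:round}
Execute a rule with matrix $\Sigma$. In every environment with $J\in V$ and $\|g_J\|_V\le\eta$:
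\begin{enumerate}[(a)]
\item $\E XX^\top=\Sigma$ and $\E X_J\ge\delta\Sigma_{JJ}$;
\item $|\E\ip vX|\le\delta K^{-0.48}\big(\E\ip vX^2\big)^{1/2}$ for every vector $v$;
\item $|\E X_i|\le\delta K^{-0.51}\sqrt{\Sigma_{ii}}$ for all but at most $K^{0.1}$ experts $i$.
\end{enumerate}
In the true environment, the regret of the round is at most $\rho+3\delta$.
\end{lemma}

\begin{proof}
Given $x$ and $G$, the sign $\xi$ has mean $g_J(x,a_G)$. This is at least $\delta w_G$ if $J\in G$, which proves (a). Since probes are nonempty, \eqref{eq:plan} gives
\begin{equation}\label{eq:small}
\E_x\sum_Gq_G\,g_J(x,a_G)^2\le K^{-0.98}\|g_J\|_V^2\le\delta^2K^{-0.96},
\end{equation}
and (b) follows by Cauchy--Schwarz. In the same way, $(\E X_i)^2\le\Sigma_{ii}K^{-0.98}\E_xg_J(x,e_i(x))^2$. The last expectation exceeds $\delta^2K^{-0.04}$ for at most $\eta^2K^{0.04}/\delta^2\le K^{0.1}$ experts, which proves (c). Finally, the regret minus $\rho$ equals
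\[
\E_x\sum_Gq_G\big(\delta(b_G-1)-g_J(x,a_G)+g_J(x,\pi(x))\big).
\]
By \eqref{eq:plan}, \eqref{eq:small} and Lemma~\ref{lem:local}(ii), each of the three terms contributes at most $\delta$.
\end{proof}

Since $D$ is unknown, the learner plays $\pi$ for $m:=K^6$ rounds and stores the contexts $x^1,\dots,x^m$. This is affordable because $T\ge K^7$. The next lemma lets us plan on these sample points alone.

\begin{lemma}\label{lem:sample}
For each scale there is a finite family of \emph{basic rules} with the following property. With probability at least $1-K^{-2}$, the sample is \emph{representative} for $D$, meaning that at every scale:
\begin{enumerate}[(a)]
\item the sample mean of each $w_j$ is within $1/2$ of its expectation;
\item for any plans at $x^1,\dots,x^m$, with average matrix $\widehat\Sigma$, a mixture of basic rules determined by $\widehat\Sigma$ and the sample has a matrix $\Sigma$ with $\|\Sigma-\widehat\Sigma\|_{F}\le K^{-1.5}$.
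\end{enumerate}
\end{lemma}

\begin{proof}
The matrix of a plan has entries in $[0,K^{-0.96}]$, and hence Frobenius norm at most $K^{0.05}$. Take a $K^{-2}$-net of the Frobenius unit sphere, of size at most $(3K^2)^{N^2}$. The basic rule of a net point $A$ picks at each $x$ a plan whose matrix has the largest inner product with $A$. Let $\Sigma_A$ be its matrix, and $\widehat\Sigma_A$ the corresponding sample average.

By Hoeffding's inequality, a given entry of $\Sigma_A-\widehat\Sigma_A$ exceeds $K^{-2.6}$ in absolute value with probability at most $2\exp(-2K^{2.72})$. There are only $\exp(O(K^2\ln^5K))$ choices of scale, net point and entry, so a union bound applies. Part (a) follows in the same way, since $w_j\le K^{0.01}$.

For a unit matrix $A_0$ and its nearest net point $A$, we have $\ip A{\widehat\Sigma-\widehat\Sigma_A}\le0$, and so $\ip{A_0}{\widehat\Sigma-\widehat\Sigma_A}\le2K^{-1.95}$. By the separation theorem, $\widehat\Sigma$ is within $2K^{-1.95}$ of a convex combination of the $\widehat\Sigma_A$. Use this combination. The total error is at most $2K^{-1.95}+NK^{-2.6}\le K^{-1.5}$.
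\end{proof}

We assume from now on that the sample is representative. Let $C\subseteq V$ be a set of \emph{candidates}, and let $n$ be an integer with $|C|\le nK$. At each sample point, group the promising candidates by advice and level, and cut each group into as few \emph{blocks} of size at most $n$ as possible. We index the blocks of all sample points by $z$. Block $z$ is a probe $G_z$ at $x^{l(z)}$, with level $w_z$ and cost $b_z$. Blocks at the same sample point are disjoint.

A \emph{design} is a vector $q=(q_z)$ that forms a plan at every sample point. The \emph{coverage} of expert $i$ is
\[
Y_i(q)=\frac Km\sum_{z:\,i\in G_z}q_zw_z^2.
\]

\begin{lemma}\label{lem:base}
The \emph{initial design} $q_z=1/(6Kw_z)$ is a design. If $J\in C$ and $\rho\ge16\delta$, then $Y_J(q)\ge1$.
\end{lemma}

\begin{proof}
Fix a sample point. An arm of cost $b$ has only dyadic levels $w>b/2$, so $\sum_wb/w\le4$. Cutting adds at most $|C|/n\le K$ blocks, each with $b_z/w_z\le2$. Hence $\sum_zb_z/w_z\le6K$, and \eqref{eq:plan} holds.

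Evaluate $g_J$ and $b$ at $(x,e_J(x))$. By Lemma~\ref{lem:local}(ii),
\[
\E_x[g_J-\delta(b-1)]=\E_x[h(x,\pi(x))-f_J(x,e_J(x))]\ge\rho-\epsilon\ge15\delta.
\]
Contexts with $g_J<\delta b$ contribute at most $\delta$. Those with $g_J>\delta K^{0.01}$ contribute at most $\eta^2/(\delta K^{0.01})\le\delta$. At all other contexts the integrand is at most $2\delta w_J$. Thus $\E w_J\ge6.5$, and the sample mean of $w_J$, which equals $6Y_J(q)$, is at least $6$.
\end{proof}

\begin{lemma}[Filtering]\label{lem:filter}
Let $q$ be a design, $1\le Y\le2\ln K$, and $A\ge0$. By executing a rule for $O((A+1)K/(\delta^2Y))$ rounds, the learner can output at most $Ne^{-A}+K^{0.1}$ experts. If $Y_J(q)\ge Y$, they include $J$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
Execute the rule that Lemma~\ref{lem:sample} provides for $q$, for $t$ rounds. Keep $i$ if $Y_i:=Y_i(q)\ge Y$ and the average of $X_i$ is at least $\delta Y_i/(2K)$. If too many experts are kept, output nothing.

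When $Y_i\ge Y$, we have $\Sigma_{ii}\in[0.9,1.1]\cdot Y_i/K$. By Lemma~\ref{lem:round}, $\E X_J\ge0.9\,\delta Y_J/K$, whereas $\E X_i\le0.1\,\delta Y_i/K$ for all but $K^{0.1}$ of these experts. Since $|X_i|\le K^{0.01}\le1/\delta$, Bernstein's inequality shows that $J$ is dropped, or a given non-exceptional expert is kept, with probability $\exp(-\Omega(t\delta^2Y/K))$. Choose $t$ to make this at most $e^{-A}/200$, and apply Markov's inequality to the number of non-exceptional experts kept.
\end{proof}

\section{Doubling the coverage (Step 3)}\label{sec:double}
In the following lemma, the parameter $p$ trades running time against the growth of the sampling probabilities, and $M$ controls the failure probability.

\begin{lemma}[Doubling]\label{lem:double}
Let $2\le p\le n\le\ln K$, $M\ge1$, $1\le Y\le\ln K$, and $B=2(32M)^p$. Let $q$ be a design with $B\max_zq_z\le K^{-0.98}$. By executing rules for
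\[
O\Big(\frac{nM}{p}\cdot\frac K{\delta^2Y}\Big)
\]
rounds, the learner can find a design $q^+\le Bq$. If $Y_J(q)\ge Y$, then $Y_J(q^+)\ge2Y$ with probability at least $1-2e^{4-M}$.
\end{lemma}

\begin{proof}
Call an environment \emph{admissible} if $J\in V$, $\|g_J\|_V\le\eta$, $Y_J(q)\ge Y$, and the sample is representative for its context distribution. Consider learners that execute a basic rule in each round and look only at the vectors $X$. These vectors take finitely many values. An output matters only through the set of experts to which it gives coverage at least $2Y$, so finitely many outputs suffice. There are thus finitely many deterministic learners of a given length. By the minimax theorem, it is enough to prove the bound when the environment is drawn from a known, finitely supported prior on admissible environments.

\paragraph{Configurations.}
A \emph{configuration} gives each block two numbers $r_z,r'_z\in[0,B]$ and a subset $H_z\subseteq G_z$, subject to $\sum_{z:\,l(z)=l}q_zb_zr'_z\le1$ for every $l$. Put $\theta=1-1/p$ and
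\[
R_l=\sum_{z:\,l(z)=l}q_zb_zr_z,\qquad
\mu^0_z=\frac{Kq_zw_z^2}{mY},\qquad
\mu_z=\mu_z^0\Big(1-\frac{|H_z|}{2n}\Big)\frac{r_z^\theta}{1+R_{l(z)}}.
\]
The \emph{score} of expert $i$ is
\[
y_i=\sum_{z:\,i\in H_z}\mu_z+\sum_{z:\,i\in G_z}\mu^0_zr'_z.
\]
We will improve the score by adjusting $r$. The sets $H_z$ and the numbers $r'_z$ serve only to force \eqref{eq:balance} and \eqref{eq:mass} below.

Since $r^\theta\le1+r$, both $\big(q_zr_z^\theta/(1+R_{l(z)})\big)_z$ and $(q_zr'_z)_z$ are designs bounded by $Bq$. Their average $q^+$ satisfies $Y_i(q^+)\ge Yy_i/2$. So it suffices to find a configuration with $y_J\ge4$. Note also that every term in $y_i$ is at most $B\mu_z^0\le K^{0.04}/m$, and that each of the two sums has at most one term per sample point.

Before each round, the learner picks a configuration minimizing $\E[e^{-y_J}\mid\text{history}]$. One exists by compactness. Let $\Phi$ be the minimum value, and let
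\[
\omega_i=\Pr[J=i\mid\text{history}]\,e^{-y_i},\qquad\omega(H)=\sum_{i\in H}\omega_i,\qquad\text{so that }\sum_i\omega_i=\Phi.
\]
The learner stops if $\Phi<e^{-M}$. We now analyze a round in which $\Phi\ge e^{-M}$.

\paragraph{Consequences of optimality.}
Suppose that a change of configuration adds $\alpha'-\alpha$ to the score vector, where $\alpha,\alpha'\in[0,1/2]^V$. Optimality gives $\sum_i\omega_i(e^{\alpha_i-\alpha'_i}-1)\ge0$. For $0\le d\le1/2$ we have $1-e^{-d}\ge2d/3$ and $e^d-1\le4d/3$. Hence the $\omega$-weighted gains are at most twice the $\omega$-weighted losses, and so
\begin{equation}\label{eq:opt}
\ip\omega{\alpha'}\le2\ip\omega\alpha.
\end{equation}
We apply \eqref{eq:opt} to three changes, each made at a single sample point.

First, remove an expert $i$ from $H_z$, where $\mu_z>0$. It loses $\mu_z$, and every other member gains at least $\mu_z/(2n)$. Therefore
\begin{equation}\label{eq:balance}
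\omega(H_z)\le5n\,\omega_i\qquad\text{whenever }\mu_z>0\text{ and }i\in H_z.
\end{equation}

Second, reset $r_z=1$ and $H_z=G_z$ at one sample point. There the new $\mu_z$ is at least $\mu_z^0/4$. Summing \eqref{eq:opt} over the sample points, and using admissibility, we get
\[
\sum_z\mu_z\,\omega(H_z)\ge\frac18\sum_z\mu_z^0\,\omega(G_z)=\frac18\sum_i\omega_i\frac{Y_i(q)}Y\ge\frac\Phi8.
\]

Third, replace $r'_z$ by $r_z/(1+R_{l(z)})$ at one sample point. Summing again, and using the concavity of $s\mapsto s\ln(1/s)$, we get
\[
\sum_z\frac{\mu_z^0r_z}{1+R_{l(z)}}\,\omega(G_z)\le2\sum_i\omega_iy_i\le2\Phi\ln\frac1\Phi\le2M\Phi.
\]
If $r_z>B/2$, then $r_z^\theta\le r_z/(32M)$. So such blocks contribute at most $\Phi/16$ to $\sum_z\mu_z\omega(H_z)$. Let $U$ be the set of blocks with $r_z\le B/2$, $\mu_z>0$ and $H_z\ne\emptyset$, and define
\[
S=\sum_{z\in U}\mu_z\one_{H_z}\one_{H_z}^\top.
\]
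We have shown that
\begin{equation}\label{eq:mass}
\sum_i\omega_iS_{ii}\ge\Phi/16.
\end{equation}

Set $\lambda=K^{-0.4}$. The \emph{leverage} of $z\in U$ is $\Lambda_z=\mu_z\one_{H_z}^\top(S+\lambda I)^{-1}\one_{H_z}$. We claim that
\begin{equation}\label{eq:lev}
\sum_{z\in U}\omega(H_z)\Lambda_z\le5n\Phi.
\end{equation}
For $s>0$, let $S_s$ be the part of $S$ coming from blocks with $\omega(H_z)>s$. By \eqref{eq:balance}, these blocks contain only experts with $5n\omega_i>s$. Since $0\preceq S_s\preceq S$, their total leverage is
\[
\operatorname{tr}\big((S+\lambda I)^{-1}S_s\big)\le\operatorname{rank}S_s\le|\{i:5n\omega_i>s\}|.
\]
Integrating over $s$ proves \eqref{eq:lev}.

\paragraph{One round.}
Give the probe $H_z$ probability $q_z\mu_z/\mu_z^0$, for each $z\in U$. This defines plans at the sample points with average matrix $(Y/K)S$. The learner executes the rule that Lemma~\ref{lem:sample} provides for them. In every admissible environment its matrix $\Sigma$ satisfies
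\begin{equation}\label{eq:sandwich}
\tfrac YK(S-\lambda I)\preceq\Sigma\preceq\tfrac YK(S+\lambda I).
\end{equation}
Let $X$ be the recorded vector, and put
\[
\kappa=\frac p{2000n},\qquad\tau=\frac{\delta^2Y}K,\qquad u=\kappa\delta\,(S+\lambda I)^{-1}X.
\]
By \eqref{eq:sandwich} and Lemma~\ref{lem:round}(a),(b), every vector $v$ satisfies
\begin{equation}\label{eq:moments}
\E\ip vu^2\le\kappa^2\tau\,v^\top(S+\lambda I)^{-1}v\le\frac{\kappa^2\tau\|v\|^2}\lambda,\qquad
|\E\ip vu|\le\frac{\kappa\tau K^{0.02}\|v\|}{\sqrt\lambda}.
\end{equation}

To bound the next value of $\Phi$, we exhibit one good configuration. Let $s_z=\ip{\one_{H_z}}u$ for $z\in U$ and $s_z=0$ otherwise, and replace each $r_z$ by $r_z(1+s_z)$. This is a configuration, since $|s_z|\le\delta K^{0.42}\le1/2$. The change multiplies $1+R_l$ by $1+\bar s_l$, where
\[
\bar s_l=\ip{\nu_l}u,\qquad\nu_l=\sum_{z\in U:\,l(z)=l}\frac{q_zb_zr_z}{1+R_l}\one_{H_z}.
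\]
We have $|\bar s_l|\le\max_z|s_z|$. As the blocks are disjoint, $\|\nu_l\|^2\le n\max_z(q_zb_zr_z)\le K^{-0.96}$.

For $|s|\le1/2$ we have $(1+s)^\theta\ge1+\theta s-2s^2/p$ and $|(1+s)^\theta-1|\le|s|$. Thus $\mu_z$ is multiplied by
\[
\frac{(1+s_z)^\theta}{1+\bar s_l}\ge(1+s_z)^\theta(1-\bar s_l)\ge1+\theta s_z-\bar s_l-\frac{3s_z^2}p-p\bar s_l^2,\qquad l=l(z).
\]
Now $\sum_{z:\,i\in H_z}\mu_zs_z=(Su)_i=\kappa\delta X_i-\lambda u_i$. So the change in $y_i$ is at least
\[
d_i:=\theta\kappa\delta X_i+\ip{\zeta_i}u-Q_i,
\]
where
\[
\zeta_i=-\theta\lambda\one_{\{i\}}-\sum_{z:\,i\in H_z}\mu_z\nu_{l(z)},\qquad
Q_i=\sum_{z:\,i\in H_z}\mu_z\Big(\frac{3s_z^2}p+p\bar s_{l(z)}^2\Big).
\]
Since $\sum_{z:\,i\in H_z}\mu_z\le K^{0.04}$, we have $\|\zeta_i\|\le2\lambda$, $0\le Q_i\le\delta^2K$, and $|d_i|\le1$.

Fix an admissible environment with $J=i$. Lemma~\ref{lem:round}(a), \eqref{eq:sandwich} and \eqref{eq:moments} give
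\begin{align*}
\E[\theta\kappa\delta X_i]&\ge\tfrac12\kappa\tau S_{ii}-o(\kappa\tau),&
\E(\kappa\delta X_i)^2&\le\kappa^2\tau S_{ii}+o(\kappa\tau),\\
|\E\ip{\zeta_i}u|&\le2\kappa\tau K^{-0.18},&
\E\ip{\zeta_i}u^2&\le4\kappa^2\tau\lambda,\\
\E Q_i&\le\frac{3\kappa^2\tau}p\sum_{z\in U:\,i\in H_z}\Lambda_z+p\kappa^2\tau K^{-0.52},&
\E Q_i^2&\le\delta^4K^2=o(\kappa\tau).
\end{align*}
The last bound uses $\delta\le K^{-2}$. Since $e^{-d}\le1-d+d^2$ for $|d|\le1$, and $\frac12-3\kappa\ge\frac14$, it follows that
\[
\E e^{-d_i}\le1-\frac{\kappa\tau}4S_{ii}+\frac{3\kappa^2\tau}p\sum_{z\in U:\,i\in H_z}\Lambda_z+o(\kappa\tau).
\]
The new configuration depends only on the history and $X$, so it is available to the learner in the next round. Multiplying by $\omega_i$, summing, and using \eqref{eq:mass} and \eqref{eq:lev}, we obtain
\[
\E[\Phi_{\mathrm{next}}\mid\text{history}]\le\Phi\Big(1-\kappa\tau\Big(\frac1{64}-\frac{15\kappa n}p-o(1)\Big)\Big)\le\Phi\Big(1-\frac{\kappa\tau}{200}\Big).
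\]

\paragraph{Stopping.}
Run for at most $\lceil200M/(\kappa\tau)\rceil$ rounds, and output the design of the current optimal configuration. Initially $\Phi\le1$. Runs that stop early contribute at most $e^{-M}$ to the expected final value of $\Phi$. By the last inequality, so do the remaining runs. Hence $\E e^{-y_J}\le2e^{-M}$, and $\Pr[y_J<4]\le2e^{4-M}$.
\end{proof}

\begin{lemma}[Search]\label{lem:search}
By executing rules for $O(LK/\delta^2)$ rounds, the learner can output at most $\sqrt K$ experts of $V$. If $\rho\ge16\delta$, they include $J$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Let $n=\lfloor(\ln K)/1000\rfloor$. First take all of $V$ as candidates, with block size $\lceil\ln^2K\rceil$. Apply Lemma~\ref{lem:filter} to the initial design, with $Y=1$ and $A=\max\{0,\ln(2N/(nK))\}=O(L)$. This leaves a set $C$ of at most $nK$ experts.

Now take $C$ as the candidates, with block size $n$, and start from the new initial design. For $k=1,\dots,\lceil\log_2\ln K\rceil$, apply Lemma~\ref{lem:double} with
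\[
Y=2^{k-1},\qquad p=n/k^2\ge2,\qquad M=k+10.
\]
Since $\sum_{k\ge1}\ln(32(k+10))/k^2\le11$, the product of all the factors $B$ is at most $2\ln K\cdot e^{11n}\le K^{0.02}$. The initial probabilities are at most $1/K$, so the hypothesis of the lemma holds at every stage. The number of rounds is
\[
O\Big(\frac K{\delta^2}\sum_{k\ge1}\frac{k^2(k+10)}{2^k}\Big)=O\Big(\frac K{\delta^2}\Big).
\]
Finally, apply Lemma~\ref{lem:filter} to the last design with $Y=A=\ln K$. This leaves at most $N/K+K^{0.1}\le\sqrt K$ experts. If $\rho\ge16\delta$, Lemma~\ref{lem:base} gives $J$ the required coverage in both initial designs. The total failure probability is then at most $0.02+\sum_{k\ge1}2e^{-6-k}<0.1$.
\end{proof}

\section{Concluding the minimax rate (Step 4)}\label{sec:main}

\begin{theorem}\label{thm:main}
For all $N\ge K\ge3$ and $T\ge\max\{K^7,K\ln N\}$,
\[
R^\star(T,K,N)=\Theta\left(\sqrt{TK\log\Big(2+\frac N{K\log K}\Big)}\right).
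\]
The lower bound needs only $T\ge K\ln N$. It is attained by the instance of \cite{ito}, even if the learner knows $D$.
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. For the upper bound, we may work under the assumptions of Section~\ref{sec:local}. The learner runs the procedure of Lemma~\ref{lem:local} and collects the sample. It then goes through the scales $\delta_k=2^k\epsilon\le2\eta$ in decreasing order, doing the following at scale $\delta_k$.
\begin{enumerate}
\item Run the search of Lemma~\ref{lem:search} $k+1$ times, and merge the outputs into one list.
\item Follow $\pi$ and each listed expert for $O(\ln K/\epsilon^2)$ rounds, estimating their expected losses to within $\epsilon/2$.
\item If the best listed estimate is below the estimate of $\pi$ by at least $17\delta_k$, \emph{commit} to that expert for the rest of the game.
\end{enumerate}
If it never commits, the learner follows $\pi$ until the end.

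By Hoeffding's inequality, all estimates are accurate except with probability $K^{-2}$, so assume that they are. Then committing at scale $\delta_k$ requires $\rho\ge16\delta_k$, and the chosen expert has gap at most $\rho$. If $J$ is on the list, that gap is at most $\epsilon$. If $J$ is on the list and $\rho\ge18\delta_k$, the learner does commit.

The estimation rounds cost at most $2\eta$ each, and $\sqrt K(\ln K)^{O(1)}/\epsilon$ in total, which is affordable. By Lemma~\ref{lem:round}, a search round at scale $\delta_k$ costs at most $\rho+3\delta_k$. The terms $3\delta_k$ add up to
\begin{equation}\label{eq:sum}
\sum_{k\ge0}(k+1)\cdot O\Big(\frac{LK}{\delta_k}\Big)=O\Big(\frac{LK}\epsilon\Big)=O(\epsilon T).
\end{equation}
What remains is at most $\rho$ for each search round and for each round after the loop. This is affordable if $\rho<18\epsilon$.

Otherwise, let $k$ be the largest index with $\rho\ge18\delta_k$. Since $\rho\le2\eta$, it is not the top index, so $\rho<36\delta_k$. In particular, the learner cannot commit before scale $\delta_{k+1}$. With probability at least $1-2\cdot4^{-k}$, the expert $J$ is listed at whichever of the scales $\delta_{k+1},\delta_k$ are reached and satisfy $\rho\ge16\delta$. In that case the learner commits at one of these two scales, to an expert with gap at most $\epsilon$. All its search rounds then have scale at least $\rho/36$, so their terms $\rho$ add up to a constant multiple of \eqref{eq:sum}. The complementary event contributes at most
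\[
2\cdot4^{-k}\rho T\le72\cdot2^{-k}\epsilon T.
\]
Thus $R_T=O(\epsilon T)=O(\sqrt{TKL})$.
\end{proof}

\section{Future work}\label{sec:future}
Our upper bound uses both realizability and stationarity. Realizability tells the learner in which contexts an expert would be good, and stationarity keeps a design useful once it has been learned. Our results therefore do not cover agnostic i.i.d.\ losses or general oblivious adversaries, and in particular they do not decide the broader conjecture of \cite{cim}. We have not optimized the condition $T\ge K^7$, and we do not know whether the same rate holds for horizons close to $K$. Finally, our learner relies on the minimax theorem and is not efficient. It would be interesting to obtain the rate with a simple explicit algorithm.

\end{document}
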